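# A 7/9-Approximation Algorithm for the Maximum Directed 3-Cycle Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Max-3-DCC is the APX-hard problem of finding a heaviest cycle cover without 2-cycles in a complete directed graph with nonnegative edge weights. We give a deterministic polynomial time $\frac79$-approximation algorithm for it, improving the ratio $\frac34$ of Bläser, Ram, and Sviridenko. The new ingredient is a procedure that extracts disjoint paths and cycles of length at least three, carrying at least $\frac25$ of the weight, from any loopless directed graph without parallel edges whose indegrees and outdegrees are at most two. We also show that the linear program we use cannot certify a ratio above $\frac45$.

*Key words:* Approximation algorithm, cycle cover, linear programming, integrality ratio.

## 1 Introduction

Many approximation algorithms for traveling salesman problems first cover the nodes by disjoint cycles and then join these cycles. Short cycles are the most expensive ones to join, so one would like to exclude them from the start. In undirected graphs, matching theory yields a heaviest cover by cycles of length at least three. In directed graphs, the same problem is NP-hard. This paper is about how well it can be approximated.

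Throughout, $G=(V,E)$ is the complete directed graph without loops on $n\ge3$ nodes, and $w:E\to\mathbb Q_{\ge0}$ gives the edge weights. The weight $w(F)$ of an edge set $F$ is the sum of the weights of its edges. A *cycle cover* is an edge set in which all nodes have indegree and outdegree one. It is a *3-cycle cover* if it contains no *2-cycle*, that is, no pair of opposite edges. Max-3-DCC asks for a 3-cycle cover of maximum weight, and we denote this weight by OPT. We make no assumption on $w$ besides nonnegativity.

### 1.1 Previous Results

Bläser and Manthey proved that Max-3-DCC is APX-hard already for weights zero and one [2], and they obtained the ratio $\frac35$ for general weights [1]. Kaplan, Lewenstein, Shafrir, and Sviridenko [7] raised the ratio to $\frac23$.

The work closest to ours is that of Bläser, Ram, and Sviridenko [3]. They strengthened a linear program of Lewenstein and Sviridenko [9] by blossom inequalities and derived two theorems from it. One is a $\frac{31}{40}$-approximation for the maximum asymmetric traveling salesman problem (Max-ATSP) with triangle inequality, which Kowalik and Mucha [8] improved to $\frac{35}{44}$. The other is a $\frac34$-approximation for Max-3-DCC. To our knowledge, the latter has remained the best guarantee for general weights. It serves as a subroutine in Manthey's algorithm for covers with prescribed cycle lengths [10].

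Later progress on related problems does not improve this bound. Paluch's preprints on Max-ATSP state the ratios $\frac34$ [12] and $\frac7{10}$ [13], measured against the heaviest tour, which can be lighter than the heaviest 3-cycle cover. Recent work on weighted triangle-free 2-matchings, such as [4], concerns undirected graphs.

### 1.2 Our Results

We improve the theorem of [3] on Max-3-DCC from $\frac34$ to $\frac79\approx0.778$ (Theorem 6). The algorithm is deterministic and runs in polynomial time. We make no claim about Max-ATSP.

We start from the linear program of [3]. Let $W$ be the weight of a fractional solution. We introduce a second quantity $R$: cancel opposite edges of the solution as far as possible, reverse what remains, and take the weight of the result. Up to a small loss when paths are closed into cycles, we obtain two bounds.

- A new algorithm finds weight at least $\frac45W-\frac15R$. It rounds twice the fractional solution to a 2-regular multigraph and then applies the extraction procedure mentioned in the abstract.
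- The two constructions used in [3], one of which goes back to [1], find weight at least $\frac34W+\frac14R$. Our contribution here is the term $\frac14R$.

The larger of these bounds is at least $\frac79W$.

The idea of passing through a 2-regular multigraph is due to Kaplan et al. [7]. They round differently and partition their multigraph into three collections of paths, which retains $\frac13$ of its weight.

Finally, we show that the worst-case ratio between OPT and the optimum of the linear program is at most $\frac45$. For half-integral solutions, our new algorithm matches this bound up to a factor $1-O(1/n)$ (Theorem 7).

## 2 The Rounding Technique

For an edge $e=(u,v)$, we write $\bar e=(v,u)$. The linear program of [3] has a variable $x_e$ for each edge. With the abbreviation $z_{\{u,v\}}=x_{(u,v)}+x_{(v,u)}$, it reads

$$
\begin{aligned}
&\text{Maximize }\sum_{e\in E}w(e)x_e\text{ subject to}\\
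&\sum_{u\ne v}x_{(u,v)}=\sum_{u\ne v}x_{(v,u)}=1&&\text{for all }v\in V,\\
&x_e\ge0,\quad x_e+x_{\bar e}\le1&&\text{for all }e\in E,\\
&z(\delta(U)\setminus F)-z(F)\ge1-|F|&&\text{for all }U\subseteq V,\ F\subseteq\delta(U),\ |F|\text{ odd}.
\end{aligned}\tag{1}
$$

Here $\delta(U)$ is the set of unordered pairs with exactly one node in $U$, and $z(F)$ is the sum of $z$ over $F$. A *2-factor* is a spanning 2-regular subgraph of the simple complete undirected graph on $V$. We use three standard facts.

**(F1)** The convex hull of the incidence vectors of 2-factors is described by $0\le z\le1$, the equations $z(\delta(\{v\}))=2$, and the last line of (1); see [5] and [14, Chapter 30]. So $z$ lies in this convex hull whenever $x$ is feasible, and every 3-cycle cover is a feasible solution of (1).

**(F2)** The constraints of (1) can be separated in polynomial time [11]. Hence (1) can be solved in polynomial time [6], also when some variables are fixed to one.

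**(F3)** A nonempty polytope given by integral indegrees, integral outdegrees, and integral lower and upper bounds on the edge variables has integral vertices. An optimal vertex for a linear objective can be found in polynomial time. This is the capacitated transportation problem [14, Chapter 21].

Fix a feasible rational solution $x$ of (1). In each pair of opposite edges, we call the edge with the larger $x$-value *major* and the other one *minor*, breaking ties arbitrarily. Minor edges have value at most $\frac12$. An edge $e$ is *critical* if $x_e>\frac12$ and $x_{\bar e}>0$. We set

$$
\begin{aligned}
W&=\sum_{e\in E}x_e\,w(e),&
R&=\sum_{e\text{ major}}(x_e-x_{\bar e})\,w(\bar e),\\
I&=\sum_{e:\,x_e=1}w(e),&
R_c&=\sum_{e\text{ critical}}(2x_e-1)\,w(\bar e).
\end{aligned}
$$

Critical edges are major, and $x_e+x_{\bar e}\le1$ implies $2x_e-1\le x_e-x_{\bar e}$. Therefore

$$R_c\le R.\tag{2}$$

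We give every node $v$ two *ports*, $v^+$ and $v^-$. The edge $(u,v)$ *occupies* $u^+$ and $v^-$. A *partial cover* is an edge set that occupies no port twice and contains no 2-cycle. Equivalently, it consists of node-disjoint directed paths and directed cycles of length at least three. We work with partial covers and complete them in Section 3.

The following lemma is our main tool.

**Lemma 1** *Let $D\subseteq E$ be an edge set in which all indegrees and outdegrees are at most two, and let $c:D\to\mathbb Q_{\ge0}$. A partial cover $Q\subseteq D$ with $c(Q)\ge\frac25c(D)$ can be computed in polynomial time.*

**PROOF.** Call $e\in D$ *paired* if $\bar e\in D$, and *unpaired* otherwise. We describe the structure of both kinds of edges, and then construct a fixed partial cover $A$ and a random partial cover $B$.

*Chains.* Replace each 2-cycle of $D$ by one undirected edge. These undirected edges form a simple graph of maximum degree at most two. We call its nontrivial components *chains*. A chain is a path or a cycle of length at least three. It has two orientations as a directed path or cycle, and each of its paired edges lies in exactly one of them.

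A node with two neighbors in a chain meets no unpaired edge. At an end node of a chain, each port is occupied by one paired edge, and hence by at most one unpaired edge. Each of these two ports is occupied by exactly one of the two orientations.

*Strands.* Regard each unpaired edge as an undirected edge between the two ports it occupies. This gives a bipartite graph of maximum degree at most two. Its nontrivial components, which are paths and even cycles, are called *strands*. By the previous paragraph, a port of a chain node can belong to a strand only as an end of a path.

For a path strand, let $e_1,\dots,e_\ell$ be its edges from left to right. The edges with odd index form one *class*, and those with even index form the other. The second class is empty if $\ell=1$.

*The set $A$.* From each path strand, put $e_\ell$ into $A$. If $\ell\ge3$, put $e_1$ into $A$ as well. No two edges of $A$ share a port, and all of them are unpaired. Thus $A$ is a partial cover.

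*The set $B$.* All coins below are fair and independent. For each chain, choose one of its orientations by a coin and add it to $B$. For each cycle strand, choose one of its two perfect matchings by a coin and add it to $B$.

Now consider an end port of a path strand. If it belongs to a chain node, call it *blocked* if the chosen orientation occupies it. Otherwise, toss a new coin to decide whether to call it blocked. In both cases, it is blocked with probability $\frac12$. An end that is not blocked *requests* the class containing the edge at that end. A blocked end requests the other class. We treat the strand as follows.

1. If both ends request the same class, add this class to $B$.
2. If the requests differ and $\ell\le2$, add the class requested by the left end, omitting $e_\ell$.
3. If the requests differ and $\ell\ge3$, toss a coin. According to its outcome, add either the class requested by the left end, omitting $e_\ell$, or the class requested by the right end, omitting $e_1$.

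In each case, the added edges lie in one class and occupy no blocked port. So $B$ occupies no port twice. It contains only one edge of each 2-cycle of $D$, and is therefore a partial cover.

*Probabilities.* We claim that

$$\Pr[e\in B]=\tfrac12\ \text{ for }e\in D\setminus A,\qquad \Pr[e\in B]\ge\tfrac14\ \text{ for }e\in A.\tag{3}$$

This is clear for paired edges and for cycle strands, so consider a path strand. Reversing all coins that determine the blocked ports changes both requests, and does not change whether they agree. Hence the class we use is uniformly distributed, also after conditioning on whether the requests agree and on the coin of rule 3.

Edges outside $A$ are never omitted, so they have probability $\frac12$. If $\ell\ge3$, the alternative that omits a given end edge is chosen with probability at most $\frac12$. So $e_1$ and $e_\ell$ each have probability at least $\frac14$.

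For $\ell\le2$, it suffices to show that the requests agree with probability at least $\frac12$. If the two ends depend on different coins, this probability is exactly $\frac12$. Otherwise, both ends are ports of end nodes of the same chain, and there are two cases.

- If $\ell=1$, the ends are $u^+$ and $v^-$ for an edge $(u,v)$. Since $u\ne v$, these are the two end nodes of the chain. The orientation from $u$ to $v$ blocks both ports, and the other orientation blocks neither. So the requests always agree.
- If $\ell=2$, the ends are two distinct ports of the same sign, so they again belong to the two end nodes of the chain. Each orientation blocks exactly one of them. Since $e_1$ and $e_2$ lie in different classes, the requests always agree.

This proves (3). It follows that $\mathbb E[c(B)]\ge\frac12c(D)-\frac14c(A)$, and therefore

$$\tfrac45\,\mathbb E[c(B)]+\tfrac15\,c(A)\ge\tfrac25\,c(D).$$

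Whether a given edge lies in $B$ depends on at most three coins. So the method of conditional expectations finds, in polynomial time, an outcome of $B$ of weight at least $\mathbb E[c(B)]$. We return the heavier of this outcome and $A$. □

To apply Lemma 1, we round $2x$ to an integral vector. Edges that receive multiplicity two need separate treatment, and this is where the term $R_c$ arises.

**Lemma 2** *Given a feasible solution $x$ of (1), a partial cover of weight at least $\frac45W-\frac15R_c+\frac15I$ can be computed in polynomial time.*

**PROOF.** Consider the polytope of all $k\in\mathbb R^E$ that have indegree and outdegree two at every node and satisfy

$$\lfloor2x_e\rfloor\le k_e\le\lceil2x_e\rceil\qquad\text{for all }e\in E.$$

It contains $2x$. Define the affine function

$$\varphi(k)=\frac25\sum_{e\in E}k_e\,w(e)-\frac15\sum_{e\text{ critical}}(k_e-1)\,w(\bar e)+\frac15\sum_{e:\,x_e=1}w(e).$$

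By (F3), we can find an integral point $k$ of the polytope with

$$\varphi(k)\ge\varphi(2x)=\tfrac45W-\tfrac15R_c+\tfrac15I.$$

It remains to construct a partial cover of weight at least $\varphi(k)$.

Let $D=\{e:k_e=1\}$ and $T=\{e:k_e=2\}$. Every $e\in T$ has $x_e>\frac12$, so $T$ contains only major edges and no 2-cycle. Moreover, an edge of $T$ shares no port with any other edge of $D\cup T$. For $f\in D$, put

$$
c(f)=\begin{cases}\max\{w(f)-w(\bar f),0\}&\text{if }\bar f\in T,\\ w(f)&\text{otherwise.}\end{cases}
$$

Apply Lemma 1 to $D$ and $c$, and let $Q$ be the result. The set $Q\cup T$ occupies no port twice. Each of its 2-cycles consists of an edge $e\in T$ and the edge $\bar e\in Q$. We delete a lighter edge from each such 2-cycle. The remaining edge weighs $\max\{w(e),w(\bar e)\}=w(e)+c(\bar e)$. Thus we obtain a partial cover of weight

$$w(T)+c(Q)\ge w(T)+\tfrac25c(D).\tag{4}$$

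We compare the right-hand side of (4) with $\varphi(k)$, one pair $\{e,\bar e\}$ at a time. Let $e$ be the major edge, so that $k_{\bar e}\le1$.

- Suppose $k_e\le1$. Then $x_e<1$, and $k_e=1$ if $e$ is critical. The pair contributes $\frac25\bigl(k_ew(e)+k_{\bar e}w(\bar e)\bigr)$ to both expressions.
- Suppose $k_e=2$ and $k_{\bar e}=0$. The pair contributes $w(e)$ to (4) and at most $\frac45w(e)+\frac15w(e)$ to $\varphi(k)$.
- Suppose $k_e=2$ and $k_{\bar e}=1$. Then $e$ is critical and $x_e<1$, so the pair contributes $\frac45w(e)+\frac15w(\bar e)$ to $\varphi(k)$. Its contribution to (4) is
$$w(e)+\tfrac25\max\{w(\bar e)-w(e),0\}\ \ge\ w(e)+\tfrac15\bigl(w(\bar e)-w(e)\bigr)=\tfrac45w(e)+\tfrac15w(\bar e).$$

Summing over all pairs shows that (4) is at least $\varphi(k)$. □

## 3 Maximum 3-Cycle Cover

By (2), the algorithm of Lemma 2 performs well when $R$ is small. For large $R$, we use the two constructions of [3, Section 4]: deleting one edge from each 2-cycle of a cycle cover, as in [1], and orienting a 2-factor. The gain over the analysis in [3] comes from counting both directions of every edge of the 2-factor.

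**Lemma 3** *Given a feasible solution $x$ of (1), a partial cover of weight at least $\frac34W+\frac14R$ can be computed in polynomial time.*

**PROOF.** All sums in this proof range over the major edges $e$. We write $s(e)=w(e)+w(\bar e)$.

For each major edge $e$, define

$$w'(e)=w(e),\qquad w'(\bar e)=w(\bar e)-\min\{w(e),w(\bar e)\}.$$

Compute a cycle cover $C$ of maximum $w'$-weight. By (F3), $w'(C)$ is at least the $w'$-weight of $x$. Deleting a lighter edge from each 2-cycle of $C$ leaves a partial cover $P_1$. The edge that remains from a 2-cycle $\{e,\bar e\}$ has $w$-weight $w'(e)+w'(\bar e)$, and $w\ge w'$ holds on all edges. Hence

$$w(P_1)\ge w'(C)\ge W-\sum x_{\bar e}\min\{w(e),w(\bar e)\}\ge W-\frac12\sum x_{\bar e}\,s(e).$$

Next, give the undirected edge underlying $e$ the weight $s(e)$, and compute a 2-factor of maximum weight. This takes polynomial time [14, Chapter 30]. By (F1), the 2-factor weighs at least $\sum(x_e+x_{\bar e})s(e)$. Orienting each of its cycles in the heavier direction gives a 3-cycle cover $P_2$ with

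$$w(P_2)\ge\frac12\sum(x_e+x_{\bar e})\,s(e).$$

By the definitions of $W$ and $R$,

$$\sum x_e\,s(e)=\sum\bigl(x_ew(e)+x_{\bar e}w(\bar e)\bigr)+\sum(x_e-x_{\bar e})w(\bar e)=W+R.$$

So $w(P_1)+w(P_2)\ge W+\frac12(W+R)$, and the heavier of $P_1$ and $P_2$ has the required weight. □

We now turn partial covers into 3-cycle covers.

**Lemma 4** *From a partial cover $P$, a 3-cycle cover of weight at least $\frac{n-3}{n-2}\,w(P)$ can be computed in polynomial time.*

**PROOF.** Count isolated nodes as paths, and let $m$ be the number of nodes on paths of $P$. If $m=0$, we are done. If $m\ge3$, we join all paths into one cycle, which does not decrease the weight.

If $m\in\{1,2\}$, the cycles of $P$ have at least $n-2$ edges in total. Deleting the lightest of these edges costs at most $w(P)/(n-2)$. Afterwards, at least four nodes lie on paths, and we join the paths as before. □

**Lemma 5** *Given a feasible solution $x$ of (1), a 3-cycle cover of weight at least $\frac{n-3}{n-2}\left(\frac79W+\frac19I\right)$ can be computed in polynomial time.*

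**PROOF.** Take the heavier of the partial covers from Lemmas 2 and 3. By (2), its weight is at least

$$\tfrac59\left(\tfrac45W-\tfrac15R+\tfrac15I\right)+\tfrac49\left(\tfrac34W+\tfrac14R\right)=\tfrac79W+\tfrac19I.$$

Now apply Lemma 4. □

Solving (1) once therefore gives the ratio $\frac79\cdot\frac{n-3}{n-2}$. To remove the second factor, we guess a constant number of heavy edges and use the term $\frac19I$.

**Theorem 6** *Max-3-DCC with arbitrary nonnegative weights has a deterministic polynomial time $\frac79$-approximation algorithm.*

**PROOF.** If $n<24$, we solve the instance by exhaustive search. Otherwise, for every set $S$ of eight edges, we solve (1) with the additional constraints $x_e=1$ for $e\in S$. Whenever this program is feasible, we apply Lemma 5 to an optimal solution. We output the heaviest cover found. By (F2), the running time is polynomial.

Consider the iteration in which $S$ consists of the eight heaviest edges of an optimal 3-cycle cover. This cover is feasible for the restricted program, so $W\ge\mathrm{OPT}$. It has $n$ edges, so $I\ge w(S)\ge\frac8n\mathrm{OPT}$. The cover computed in this iteration therefore weighs at least

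$$\frac{n-3}{n-2}\left(\frac79+\frac8{9n}\right)\mathrm{OPT}=\left(\frac79+\frac{n-24}{9n(n-2)}\right)\mathrm{OPT}\ge\frac79\,\mathrm{OPT}.\qquad\square$$

## 4 The Integrality Ratio

By Lemma 5, OPT is always at least $\frac79-O(1/n)$ times the optimum of (1). We now show that this constant cannot be raised above $\frac45$, and that $\frac45$ is asymptotically the exact constant for half-integral solutions.

**Theorem 7**

*(1) Let $x$ be a feasible solution of (1) without critical edges, for instance a half-integral one. Then a 3-cycle cover of weight at least $\frac45\cdot\frac{n-3}{n-2}\,W$ can be computed from $x$ in polynomial time.*

*(2) For every $n$ divisible by four, there are nonnegative weights and a half-integral feasible solution of (1) with $\mathrm{OPT}=\frac45W>0$.*

**PROOF.** If there are no critical edges, then $R_c=0$, and the first claim follows from Lemmas 2 and 4. A half-integral solution has no critical edges, since $x_e>\frac12$ forces $x_e=1$ and $x_{\bar e}=0$.

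For the second claim, split $V$ into blocks of four nodes, and name the nodes of each block $1,2,3,4$. The *sides* $(1,2),(2,3),(3,4),(4,1)$ get weight 2. The *diagonals* $(1,3),(3,1),(2,4),(4,2)$ get weight 3. All other edges of $G$ get weight 0. Let $x$ be $\frac12$ on sides and diagonals, and 0 elsewhere.

All indegrees and outdegrees of $x$ are one. Within each block, $z$ is the average of the undirected cycles $1,2,4,3$ and $2,3,1,4$. So $x$ is feasible by (F1), and it has weight 10 per block.

Now consider any partial cover. Within a block, it contains at most two diagonals.

- With no diagonal, its weight in the block is at most 8.
- A single diagonal shares ports with two sides. So with one diagonal, the weight is at most $3+2\cdot2=7$.
- With two diagonals, their heads are one odd and one even node, which are consecutive on the cycle of sides. A side in the partial cover must lead from one of these heads to one of the other two nodes. Only one side does so, and the weight is at most $2\cdot3+2=8$.

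The sides form a 3-cycle cover of weight 8 per block. Hence $\mathrm{OPT}=\frac45W$. □

The sides and diagonals of one block have total weight 20, and all their indegrees and outdegrees are two. So the same example shows that the constant $\frac25$ in Lemma 1 is best possible. We do not know whether the ratio $\frac45$ can be reached for solutions with critical edges.
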